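# State constraints active at the initial time: a sharp bound on multipliers and a breakdown of shooting

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study smooth optimal control problems whose state constraints may be active at time 0, assuming a continuous optimal control, linear independence of the constraints, and the strong Legendre condition. We show that the multiplier of a constraint of order $q\ge2$ integrates $t^{q-2}$, and that it is finite when there is a single constraint or when all orders are at most two. The main result is that these bounds are sharp. For every $q\ge3$, the counterexample is the least energy motion of a planar $q$-fold integrator, starting from rest at the vertex of a sufficiently narrow wedge, with a linear final cost. For some final costs the initial costate is infinite, so that no zero of a shooting function gives the solution. Such costs are met by almost every small translate of any Lipschitz homotopy that crosses an explicit open region of final costs.

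*Keywords:* Optimal control, state constraints, touch points, shooting algorithm, normal multipliers, homotopy.

## 1. INTRODUCTION

Shooting algorithms compute an optimal trajectory from its initial costate and finitely many junction parameters. They are often combined with a homotopy that starts from an easy problem. For state constrained problems, the well-posedness results presented in Bonnans [2013, Section 5] assume that the constraint is inactive at time 0. Section 5.8 of that paper points out that touch points at the ends of the time interval have not been analyzed.

We determine when the unknown of the shooting method, the initial costate, still exists if constraints are active at time 0. We keep the other standard hypotheses: continuity of the optimal control, linear independence of the constraints, and the strong Legendre condition. Under these hypotheses:

(i) The multiplier $\mu_i$ of a constraint of order $q_i$ is a possibly infinite measure on $(0,T]$, which integrates $t^{\max(q_i-2,0)}$ (Theorem 2). For every $q\ge3$, the exponent $q-2$ cannot be lowered for two constraints of order $q$ (Theorem 6).

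(ii) Finite multipliers exist for all problems with $r$ constraints of order at most $q$ if and only if $r=1$ or $q\le2$ (Corollary 8).

The counterexample is autonomous, linear quadratic and strongly convex. For $q=3$ it is a minimum jerk problem in a narrow wedge. The homotopy of Example 7 starts from a solution whose only contact is a touch point at time 0. It reaches a solution that bounces between the two walls infinitely often near time 0, with reactions of infinite total mass. By Theorem 6, this persists for almost every small translate of the homotopy.

We also obtain the sharp exponent $3/(q+1)$ for the change in the value of the wedge problem when its constraints are relaxed. Earlier work is discussed in Section 4.3.

## 2. CONSTRAINTS ACTIVE AT THE INITIAL TIME

### 2.1 Framework

Consider the following problem, with $C^\infty$ data and $u\in L^\infty(0,T,\mathbb R^m)$:
$$
\operatorname{Min}\ \phi(y_T);\quad \dot y_t=f(u_t,y_t),\quad y_0=y^0;\quad g_i(y_t)\le0,\quad t\in[0,T],\ i=1,\dots,r. \tag{P}
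$$
We allow $g_i(y^0)=0$. The constraint $g_i$ has *order* $q_i$: its total time derivatives $g_i^{(j)}$ do not depend on $u$ for $j<q_i$. We set $\Gamma(u,y):=(g_i^{(q_i)}(u,y))_{1\le i\le r}$.

Let $(\bar u,\bar y)$ be a local solution, with contact sets $Z_i:=\{t;\ g_i(\bar y_t)=0\}$. We assume that

**(A1)** $\bar u$ is continuous on $[0,T]$;

**(A2)** $N_t:=\Gamma_u(\bar u_t,\bar y_t)$ has rank $r$ for all $t\in[0,T]$.

Let $z[v]$ solve the linearized state equation $\dot z=f_yz+f_uv$, $z_0=0$. A *Lagrange multiplier* is a family of finite nonnegative measures $\nu_i$, supported on $Z_i$, such that
$$
\alpha\,\phi'(\bar y_T)z_T[v]+\sum_i\int_{[0,T]}g_i'(\bar y_t)z_t[v]\,d\nu_i(t)=0\quad\text{for all }v, \tag{1}
$$
with $\alpha=1$. The case $\alpha=0$ defines *singular* multipliers. For $\alpha=1$, relation (1) means that $pf_u=0$, where the costate $p$ has bounded variation and solves
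$$
-dp=pf_y\,dt+\sum_ig_i'\,d\nu_i,\qquad p_{T+}=\phi'(\bar y_T). \tag{2}
$$
This is the system that shooting algorithms solve.

We denote by $I^qh$ the $q$-fold primitive of $h$ from time 0. For a Radon measure $\nu$ on $(0,T]$, possibly of infinite mass near 0, we set
$$
R_q\nu(t):=\int_{(t,T]}\frac{(s-t)^{q-1}}{(q-1)!}\,d\nu(s).
$$

### 2.2 The alternative optimality system

The usual qualification condition fails if some $g_i(y^0)=0$. The alternative formulation of the optimality conditions nevertheless survives.

**Lemma 1.** Let (A1)-(A2) hold. There are a unique $\pi$ of class $C^1$ and a unique continuous $\eta$ on $[0,T]$ such that
$$
-\dot\pi=\pi f_y+\eta\Gamma_y,\qquad \pi_T=\phi'(\bar y_T),\qquad \pi f_u+\eta N=0. \tag{3}
$$
We have $\eta_i=R_{q_i}\mu_i$ on $[0,T)$, for a unique nonnegative Radon measure $\mu_i$ on $(0,T]$, which is supported on $Z_i$. Finite measures $\nu_i$, of any sign, satisfy (1) iff $\nu_i=\alpha\mu_i$ on $(0,T]$. In particular, a Lagrange multiplier exists iff all $\mu_i$ are finite.

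**Proof.** Set $N^\dagger:=N^\top(NN^\top)^{-1}$. The last relation in (3) forces $\eta=-\pi f_uN^\dagger$. Substituting in the first one gives a linear equation, which defines $(\pi,\eta)$.

The maps $F(u):=\phi(y_T[u])$ and $\Psi(u):=\Gamma(u,y[u])$ are $C^1$ near $\bar u$ in $L^\infty$, and $D\Psi\,v=Nv+\Gamma_yz[v]$. Integrating the derivative of $\pi z[v]$ gives
$$
DF\,v+\int_0^T\eta\,D\Psi\,v\,dt=\int_0^T(\pi f_u+\eta N)v\,dt. \tag{4}
$$
Given bounded $h$ and $v^0$ with $Nv^0=0$, the feedback $v=v^0+N^\dagger(h-\Gamma_yz)$ in the linearized equation yields $D\Psi\,v=h$. So $D\Psi$ is onto.

The state constraints read $\Psi(u)\in K$, where $K$ is the convex set of those $h$ for which
$$
\sum_{j<q_i}g_i^{(j)}(y^0)\frac{t^j}{j!}+I^{q_i}h_i(t)\le0\quad\text{for all }i,t.
$$
By the Lyusternik–Graves theorem, $DF\,v\ge0$ whenever $\Psi(\bar u)+D\Psi\,v\in K$.

Take first $h=0$ in the feedback, so that $DF\,v=0$. Since $(\pi f_u+\eta N)N^\dagger=0$, relation (4) shows that $\pi f_u+\eta N$ vanishes on $\ker N$ as well. This proves (3).

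Consequently $\int\eta h\le0$ whenever $\Psi(\bar u)+h\in K$. Let the only nonzero component of $h$ be $h_i=-\psi^{(q_i)}$, with $0\le\psi\in C_c^\infty(0,\infty)$. We find that
$$
\mu_i:=(-1)^{q_i}\big(\eta_i\mathbf 1_{(0,T)}\big)^{(q_i)}
$$
is a nonnegative distribution on $(0,\infty)$, hence a Radon measure. It vanishes outside $Z_i$, since small test functions of either sign are admissible there. Integrating from the right gives $\eta_i=R_{q_i}\mu_i$ on $(0,T)$. The equality extends to $t=0$ by monotone convergence.

Finally, $g_i'z[v]=I^{q_i}(D\Psi\,v)_i$. By (4) and Fubini's theorem, the left side of (1) equals $\sum_i\int(R_{q_i}\nu_i-\alpha\eta_i)(D\Psi\,v)_i\,dt$. We conclude since $D\Psi$ is onto. □

### 2.3 A weighted bound

Let $H:=\pi f+\eta\Gamma$ be the alternative Hamiltonian. For $t>0$ it differs from the usual one by terms independent of $u$. We need the strong Legendre condition only at the initial time:

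**(A3)** $H_{uu}$ is positive definite at $t=0$.

**Theorem 2.** Let (A1)-(A3) hold. Then:

(i) $\int_{(0,T]}t^{\max(q_i-2,0)}\,d\mu_i(t)<\infty$ for all $i$.

(ii) If 0 is a limit point of at most one of the sets $Z_i$, then all $\mu_i$ are finite.

**Proof.** Since $\eta_i(0)$ is finite, $\mu_i$ integrates $t^{q_i-1}$. Let $A$ be the set of those $i$ for which 0 is a limit point of $Z_i$. If $i\notin A$, then $\mu_i$ is finite and $\eta_i$ is a polynomial near 0. So we may assume $A\ne\emptyset$.

By (A1), (A3) and the implicit function theorem, $\bar u$ is a smooth function of $(\bar y,\pi,\eta)$ for small $t$. The same holds for $h:=\Gamma(\bar u,\bar y)$. The partial derivative of $h$ with respect to $\eta$ is $-G_t$, where
$$
G_t:=N_tH_{uu}^{-1}N_t^\top
$$
is continuous and positive definite.

For $i\in A$, the function $g_i(\bar y)$ is of class $C^{q_i}$ and its zeros accumulate at 0. Hence
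$$
h_i(0)=0,\qquad I^{q_i}h_i=g_i(\bar y)\le0. \tag{5}
$$

(i) Let $a$ minimize $a^\top G_0a$ over the probability vectors supported on $A$. Then $(G_0a)_j\ge a^\top G_0a>0$ for $j\in A$. The functions $\eta_j$ are continuous and nonincreasing, so the chain rule gives $dh=-G_t\,d\eta+O(1)\,dt$. Therefore, for some $c,C>0$ and all small $t$,
$$
a\cdot h(t)\ \ge\ c\sum_{j\in A}\big(\eta_j(0)-\eta_j(t)\big)-Ct .
$$
By (5), $I^Q(a\cdot h)\le0$ for $Q:=\max q_i$. So $a\cdot h(t_n)\le0$ along some sequence $t_n\downarrow0$. For $j\in A$ with $q_j\ge2$ we deduce that
$$
\int\frac{s^{q_j-1}-(s-t_n)_+^{q_j-1}}{(q_j-1)!\;t_n}\,d\mu_j(s)\le \frac Cc .
$$
Fatou's lemma gives the result.

(ii) Let $A=\{i\}$, and let $k\le q_i-1$ be the least nonnegative integer such that $\mu_i$ integrates $t^k$. Suppose $k\ge1$, and set $l:=q_i-1-k$.

On some interval $[0,\delta]$, $\eta$ is of class $C^l$. The pair $(\bar y,\pi)$ solves a smooth differential equation driven by $\eta$, so it is of class $C^{l+1}$. Moreover $\eta_i^{(l)}$ is locally Lipschitz on $(0,\delta]$, and
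$$
(-1)^{l+1}\eta_i^{(l+1)}(t)=R_k\mu_i(t)\to+\infty\quad\text{as }t\downarrow0 .
$$
Since $h_i^{(l+1)}=-(G_t)_{ii}\,\eta_i^{(l+1)}+O(1)$ a.e., the derivative of order $q_i+l$ of $g_i(\bar y)$ is strictly monotone near 0. By Rolle's theorem, $g_i(\bar y)$ has finitely many zeros there. This contradicts $i\in A$. □

## 3. LEAVING A NARROW WEDGE

### 3.1 Framework

Fix $q\ge3$, $\theta\in(0,1)$ and $T=1$. A point of the plane has position $(x,\theta w)$. The control $u$ is the $q$-th derivative of the position. The state consists of the derivatives of order less than $q$, and it vanishes at time 0. The two state constraints
$$
x+w\ge0,\qquad x-w\ge0
$$
describe a wedge of half-angle $\arctan\theta$. The cost is $\frac12\int_0^1|u|^2dt$ plus a linear function of the final state. Adding a state variable for the integral puts the problem in the form (P).

Define
$$
\mathcal H:=\{x\in H^q(0,1);\ x^{(j)}(0)=0,\ j<q\},\qquad \langle x,\tilde x\rangle:=\int_0^1x^{(q)}\tilde x^{(q)}dt,
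$$
with norm $\|\cdot\|$, and $\mathcal P:=\operatorname{span}\{t^q,\dots,t^{2q-1}\}$. By Taylor's formula, the linear functions of $(x(1),\dots,x^{(q-1)}(1))$ are exactly the forms $\langle X,\cdot\rangle$ with $X\in\mathcal P$. So the final costs are parameterized by $(X,W)\in\mathcal P^2\simeq\mathbb R^{2q}$, and up to a constant the problem is
$$
\operatorname*{Min}_{x,w\in\mathcal H}\ \tfrac12\|x-X\|^2+\tfrac12\theta^2\|w-W\|^2;\qquad |w|\le x. \tag{6}
$$
Its unique solution is a projection on a closed convex set, and so depends continuously on $(X,W)$.

Write $R:=R_q$. If $\nu\ge0$ and $R\nu\in L^2$, Fubini's theorem gives
$$
\int_0^1R\nu\;\psi^{(q)}dt=\int\psi\,d\nu,\qquad\psi\in\mathcal H. \tag{7}
$$
A feasible pair solves (6) iff there are nonnegative Radon measures $\mu^\pm$ on $(0,1]$, supported on $\{x\pm w=0\}$, such that
$$
x^{(q)}=X^{(q)}+\theta^2R\mu,\qquad w^{(q)}=W^{(q)}+R(\mu^+-\mu^-),\qquad \mu:=\mu^++\mu^-. \tag{8}
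$$
Necessity follows as in Lemma 1, using the variations $(\psi,\pm\psi)$. Sufficiency follows from (7), which shows that a variation $(\xi,\omega)$ changes the cost by
$$
\theta^2\sum_\pm\int(\xi\pm\omega)\,d\mu^\pm+\tfrac12\|\xi\|^2+\tfrac12\theta^2\|\omega\|^2. \tag{9}
$$

Here $N$ is constant and invertible, and $H_{uu}$ is the identity. So (A1)-(A3) hold as soon as the optimal control is continuous. The measures of Lemma 1 are then $\theta^2\mu^\pm$.

The construction rests on the factor $\theta^2$ in (8): the walls act strongly on $w$ and weakly on $x$. We will tune one coefficient of $X$ so that $x$ behaves almost like $t^{q+1}$. The coordinate $w$, whose free motion is of order $t^q$, is then squeezed between the walls at all small times.

### 3.2 The transverse problem

Fix $\gamma\in(0,\frac12)$. Let $\mathcal K$ be the set of positive, locally Lipschitz functions $k$ on $(0,1]$ with $1\le k(1)\le2$ and $|tk'(t)|\le\gamma k(t)$ a.e. They satisfy
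$$
(t/s)^\gamma\le k(t)/k(s)\le(s/t)^\gamma,\qquad 0<t\le s\le1. \tag{10}
$$
In this subsection, $c$ and $C$ denote positive constants that depend only on $q$. For $k\in\mathcal K$, the function $x:=I^{q+1}k$ belongs to $\mathcal H$, and by (10)
$$
c\,t^{q+1}k(t)\le x(t)\le C\,t^{q+1}k(t). \tag{11}
$$

**Lemma 3.** Let $k\in\mathcal K$, $x=I^{q+1}k$, and $W\in\mathcal P$ with $\|W\|\le1$. Let $w$ be the projection of $W$ on $\{w\in\mathcal H;\ |w|\le x\}$.

(i) There are unique nonnegative Radon measures $\mu^\pm$ on $(0,1]$, supported on $\{x\pm w=0\}$, such that $w^{(q)}=W^{(q)}+R(\mu^+-\mu^-)$.

(ii) There is $C_q\ge1$, depending only on $q$, such that $\mu:=\mu^++\mu^-$ satisfies
$$
0\le R\mu(0)\le C_q,\qquad 0\le(R\mu)''(t)\le C_q\,k(t)/t\quad\text{a.e.}
$$

(iii) If $k_n\to k$ pointwise in $\mathcal K$ and $W_n\to W$ with $\|W_n\|\le1$, then $R\mu_n(0)\to R\mu(0)$ and $(R\mu_n)''\to(R\mu)''$ a.e.

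**Proof.** (i) Since $x>0$ on $(0,1]$, the two contact sets are disjoint and closed in $(0,1]$. The distribution $\psi\mapsto\langle w-W,\psi\rangle$ on $(0,\infty)$ is nonnegative outside $\{w=x\}$ and nonpositive outside $\{w=-x\}$. It is therefore of the form $\mu^+-\mu^-$, and we integrate from the right.

(ii) For a cutoff $\chi\in C_c^\infty(0,\infty)$, testing with $\chi w$ gives
$$
\int\chi\,x\,d\mu=-\langle w-W,\chi w\rangle. \tag{12}
$$
Since 0 is feasible, $\|w\|\le\|W\|\le1$. A fixed $\chi\ge0$ equal to 1 on $[\frac14,1]$ thus gives $\mu([\frac14,1])\le C$.

For smaller times we use Caccioppoli's inequality, whose proof we recall. Fix $\zeta\in C_c^\infty(\frac14,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac12,1]$. For $\omega\in H^q(\frac14,2)$, set $a_j:=\|\zeta^j\omega^{(j)}\|_{L^2(1/4,2)}$.

An integration by parts gives $a_j^2\le a_{j-1}(a_{j+1}+Ca_j)$ for $0<j<q$. By induction, $a_j\le\varepsilon a_q+C_\varepsilon a_0$ for all $j<q$ and $\varepsilon>0$. Leibniz's rule then yields
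$$
\int\omega^{(q)}(\zeta^{2q}\omega)^{(q)}\ \ge\ a_q^2-Ca_q\sum_{j<q}a_j\ \ge\ -Ca_0^2 .
$$

For $t\le\frac12$, take $\chi=\zeta(\cdot/t)^{2q}$ in (12). Its support lies in $(0,1)$ and $W^{(2q)}=0$, so $\langle W,\chi w\rangle=0$. Rescaling the last inequality and using $|w|\le x$, we get
$$
\int_{[t/2,t]}x\,d\mu\le Ct^{-2q}\int_{t/4}^{2t}x^2ds .
$$
With (10), (11) and the bound on $[\frac14,1]$, this proves
$$
\mu([t/2,t])\le C\,t^{2-q}k(t),\qquad t\in(0,1]. \tag{13}
$$
Summing (13) over dyadic intervals and using (10), we obtain
$$
\int_{(0,t]}s^{q-1}d\mu\le Ct^{1/2},\qquad \int_{(t,1]}s^{q-3}d\mu\le C\sum_{j\ge0,\ 2^{-j}>t}2^jk(2^{-j})\le C\,\frac{k(t)}t. \tag{14}
$$
Since $(R\mu)''=R_{q-2}\mu$ a.e., (ii) follows.

(iii) By dominated convergence, $x_n\to x$ uniformly. From any subsequence we can extract another along which $w_n\to\tilde w$ weakly in $\mathcal H$, hence uniformly. By (13) we may also assume that $\mu_n^\pm\to\tilde\mu^\pm$ vaguely on $(0,1]$.

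Then $|\tilde w|\le x$, and $\tilde\mu^\pm$ is supported on $\{x\pm\tilde w=0\}$. By (14), $R\mu_n^\pm\to R\tilde\mu^\pm$ boundedly and pointwise on $[0,1]$. So $(\tilde w,\tilde\mu^\pm)$ satisfies the equation in (i). For every $\omega\in\mathcal H$ with $|\omega|\le x$, (7) gives
$$
\langle\tilde w-W,\omega-\tilde w\rangle=\int(x+\omega)\,d\tilde\mu^++\int(x-\omega)\,d\tilde\mu^-\ge0 .
$$
Hence $\tilde w=w$ and $\tilde\mu^\pm=\mu^\pm$, and the whole sequence converges. Finally, $R_{q-2}\mu_n(t)\to R_{q-2}\mu(t)$ at every $t>0$ that is not an atom of $\mu$. □

### 3.3 A critical point on every homotopy

Define
$$
\Omega_\gamma:=\Big\{(X,W)\in\mathcal P^2;\ \ 1<X^{(q+1)}(1)<2,\ \ \max_{[0,1]}|X^{(q+2)}|<\tfrac\gamma2,\ \ \|W\|<1\Big\}.
$$
This set is nonempty, open and convex, and it leaves $X^{(q)}(0)$ free. A *crossing path* is a continuous map $\lambda\mapsto(X_\lambda,W_\lambda)$ from $[0,1]$ to $\Omega_\gamma$ such that
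$$
X_0^{(q)}(0)>0,\qquad X_1^{(q)}(0)<-1 .
$$
We assume from now on that the wedge is narrow:
$$
C_q\theta^2\le\gamma/2. \tag{15}
$$

**Lemma 4.** Let (15) hold. Every crossing path contains a point at which the solution of (6) has a continuous control and satisfies $x=I^{q+1}k$ for some $k\in\mathcal K$.

**Proof.** Let $B:=\{e\in L^2(0,1);\ |e|\le\gamma\}$. In the weak topology it is convex, compact and metrizable. Given $(e,\lambda)\in B\times[0,1]$, set
$$
k(t):=X_\lambda^{(q+1)}(1)\exp\Big(-\int_t^1e(s)\frac{ds}s\Big).
$$
Then $k\in\mathcal K$ and $tk'=ek$. Let $x$, $w$, $\mu^\pm$ be given by Lemma 3 for $(k,W_\lambda)$, and define
$$
\hat e:=\frac t{k}\Big(X_\lambda^{(q+2)}+\theta^2(R\mu)''\Big),\qquad \rho:=X_\lambda^{(q)}(0)+\theta^2R\mu(0).
$$
Let $\hat\lambda$ be the projection of $\lambda+\rho$ on $[0,1]$.

Since $k(t)\ge t^\gamma\ge t$, Lemma 3(ii) and (15) give $|\hat e|\le\gamma$. Convergence of $(e,\lambda)$ implies pointwise convergence of $k$. So by Lemma 3(iii) and dominated convergence, the map $(e,\lambda)\mapsto(\hat e,\hat\lambda)$ is continuous. It has a fixed point by the Schauder–Tychonoff theorem.

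We have $\rho>0$ when $\lambda=0$, and $\rho<0$ when $\lambda=1$. At the fixed point, therefore, $\lambda\in(0,1)$ and $\rho=0$.

The relation $e=\hat e$ reads $k'=X_\lambda^{(q+2)}+\theta^2(R\mu)''$. As $q\ge3$, we have $(R\mu)'(1)=0$. Integration from 1 gives
$$
k=X_\lambda^{(q+1)}+\theta^2(R\mu)' .
$$
Integrating now from 0 and using $\rho=0$, we get $x^{(q)}=X_\lambda^{(q)}+\theta^2R\mu$. Thus (8) holds and $(x,w)$ solves (6). The control is continuous because $R\mu^\pm(0)<\infty$. □

### 3.4 Solutions with finitely many reactions

Let $E$ be the set of those $(X,W)\in\mathcal P^2$ whose solution has the following three properties:

- $x>0$ on $(0,1]$;
- $x(t)=o(t^q)$ as $t\downarrow0$;
- one of the measures $\mu^\pm$ vanishes near 0.

We use three facts on semialgebraic sets, see Bochnak et al. [1998, Ch. 2]. Sets defined by polynomial inequalities and quantifiers over real variables are semialgebraic. Semialgebraic maps do not increase dimension. They preserve it when their fibers are finite.

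**Lemma 5.** The set $E$ is a countable union of semialgebraic sets of dimension at most $2q-2$.

**Proof.** a) We show that $\mu$ has finite support. On an open interval of $(0,1)$ where $\mu^-=0$, (8) gives
$$
(x+w)^{(2q)}=(-1)^q(1+\theta^2)\mu^+ .
$$
Suppose that this interval contains $2q+1$ points of the support of $\mu^+$. The divided difference of $x+w$ at these points is zero. It is also the integral of $(x+w)^{(2q)}$ against a B-spline, which is positive strictly between the two extreme points and zero elsewhere (Curry and Schoenberg [1966]). So $\mu^+$ vanishes between these points, a contradiction.

The same holds with the signs exchanged. Every point of $[0,1]$ has a neighborhood on which one of $\mu^\pm$ vanishes, and the claim follows by compactness.

b) Let $0<\tau_1<\dots<\tau_M\le1$ be the atoms of $\mu$. Let $m_j>0$ be their masses and $\epsilon_j=\pm1$ the signs of the corresponding walls.

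Before the first atom, $(x,w)$ is a pair $P_0$ of polynomials of degree at most $2q-1$, both divisible by $t^{q+1}$. Such pairs form a space of dimension $2q-2$. By (8), the subsequent pieces are
$$
P_j=P_{j-1}+(-1)^qm_j\,\frac{(t-\tau_j)^{2q-1}}{(2q-1)!}\,(\theta^2,\epsilon_j). \tag{16}
$$
We use (16) to define $P_M$ also when $\tau_M=1$. Then $P_M^{(q)}=(X,W)^{(q)}$, so $P_M$ determines $(X,W)$. This settles the case $M=0$.

For $P=(x,w)$, write $P^\epsilon:=x+\epsilon w$. The polynomial $P_{j-1}^{\epsilon_j}$ vanishes at $\tau_j$, and this zero is at least double if $\tau_j<1$.

Fix $M\ge1$ and the signs. The tuples $(P_0,\tau_1,m_1,\dots,\tau_M,m_M)$ that arise from points of $E$ form a semialgebraic set, since (8) characterizes the solution. Let $S_j$ be the set of the corresponding pairs $(P_{j-1},\tau_j)$. We claim that
$$
\dim S_j\le2q-3,\qquad j=1,\dots,M. \tag{17}
$$
The lemma follows, because $P_M$ is determined by a point of $S_M$ and by $m_M$.

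c) For fixed $\tau_1\in(0,1)$, the double zero imposes two independent linear conditions on $P_0$. Here we use $q\ge3$. For $\tau_1=1$ we have one condition. This proves (17) for $j=1$.

Assume (17) for some $j<M$, and set $\epsilon:=\epsilon_{j+1}$. Consider the rational function
$$
\varphi(t):=P_{j-1}^\epsilon(t)\,/\,(t-\tau_j)^{2q-1}.
$$
By (16), $\tau_{j+1}$ is either 1 or a critical point of $\varphi$. Since $\theta^2+\epsilon\epsilon_j\ne0$, the value $\varphi(\tau_{j+1})$ determines $m_j$. So if $\varphi$ is not constant, a point of $S_j$ leads to finitely many points of $S_{j+1}$. This part of $S_{j+1}$ has dimension at most $2q-3$.

If $\varphi$ is constant, then $P_j^\epsilon\equiv0$, and $[\tau_j,\tau_{j+1}]$ is a boundary arc. As $x>0$, we have $\epsilon=\epsilon_j$, and (16) gives
$$
P_{j-1}^\epsilon=(-1)^qm_j(1+\theta^2)\,\frac{(\tau_j-t)^{2q-1}}{(2q-1)!}.
$$
Feasibility before $\tau_j$ forces $q$ to be even, so $q\ge4$.

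Take a rational $s\in(\tau_j,\tau_{j+1})$. On $[0,s]$, the solution is the unique feasible path of least energy with its state at time $s$. Since $w=-\epsilon x$ near $s$, the $q$ numbers $x(s),\dots,x^{(q-1)}(s)$ determine this state, and hence determine $P_j$. For each rational $s$, these pairs $(P_j,\tau_{j+1})$ thus form a semialgebraic set of dimension at most $q+1\le2q-3$. A countable union does not increase the dimension, and (17) follows. □

### 3.5 Breakdown of the optimality system

Let $\Sigma_\gamma$ be the set of those $(X,W)$ for which the optimal control is continuous, $x>0$ on $(0,1]$, both measures $\mu^\pm$ charge every interval $(0,\delta)$, and
$$
\int_{(0,1]}t^{\,q-2-2\gamma}\,d\mu(t)=\infty. \tag{18}
$$
At such a point (A1)-(A3) hold, and $\mu$ is infinite since $q-2-2\gamma>0$. By Lemma 1 there is no Lagrange multiplier, and all singular multipliers are concentrated at time 0. So no shooting formulation of (1)-(2) has a zero that produces the solution, whatever structure of arcs is chosen. Yet the optimal control is of class $C^1$ on $[0,1]$, by (8) and Theorem 2(i).

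**Theorem 6.** Let $q\ge3$, $\gamma\in(0,\frac12)$, and let $\theta>0$ satisfy (15). Every crossing path meets $\Sigma_\gamma\cup E$. If the path is Lipschitz, then its translate by $b$ meets $\Sigma_\gamma$ for almost every sufficiently small $b\in\mathcal P^2$.

**Proof.** Consider the point given by Lemma 4. By (10)-(11),
$$
c\,t^{q+1+\gamma}\le x(t)\le C\,t^{q+1-\gamma}. \tag{19}
$$
Assume that this point is not in $E$. Then both measures $\mu^\pm$ charge every interval $(0,\delta)$, and it remains to prove (18).

Suppose that the integral in (18) is finite. We have
$$
0\le s^{q-2}-(s-t)_+^{q-2}\le(q-2)\,s^{q-2}\min(1,t/s)\le(q-2)\,s^{q-2-2\gamma}\,t^{2\gamma}.
$$
Hence $(R\mu^\pm)'(t)=(R\mu^\pm)'(0)+O(t^{2\gamma})$. Since $|w|\le x=o(t^q)$, it follows from (8) that
$$
(x,w)=(a_1,a_2)\,t^{q+1}+O(t^{q+1+2\gamma})
$$
for some constants $a_1,a_2$. The lower bound in (19) forces $a_1>0$. Then one of $x\pm w$ is positive on some interval $(0,\delta)$, and the corresponding measure vanishes there. This contradiction proves the first assertion.

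Small translates of a crossing path are crossing paths. The translate by $b$ meets $E$ iff $b\in E-\{(X_\lambda,W_\lambda);\ \lambda\in[0,1]\}$. By Lemma 5, $E$ is a countable union of smooth manifolds of dimension at most $2q-2$. For a Lipschitz path, these $b$ are therefore covered by countably many Lipschitz images of subsets of $\mathbb R^{2q-1}$. They form a null set of $\mathbb R^{2q}$. □

Since $\gamma$ is arbitrary, the exponent $q-2$ in Theorem 2(i) is optimal for every $q\ge3$.

**Example 7.** Let $q=3$, let (15) hold, and consider the crossing path
$$
X_\lambda=(1-2\lambda)t^3+t^4/16,\qquad W_\lambda=t^3/1000 .
$$
For $\lambda=0$ the solution is $(X_0,W_0)$, and its only contact is a touch point at time 0. We check that this path itself meets $\Sigma_\gamma$.

Otherwise the point given by Lemma 4 belongs to $E$, and we can use the notation of the proof of Lemma 5. There are three cases.

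- If $M=0$, then $w=W_\lambda$, which is not $o(t^3)$.
- If $\tau_1=1$, then $|w(1)|=x(1)$. But $|w(1)|\le\|W_\lambda\|=0.006$, while $k(t)\ge t$ gives $x(1)\ge1/120$.
- If $\tau_1<1$, then $P_0^{\epsilon_1}$, which is $t^4$ times an affine function, has a double zero at $\tau_1$. So it vanishes identically. By (16), $P_1^{\epsilon_1}<0$ after $\tau_1$, which is not feasible.

## 4. CONSEQUENCES

### 4.1 Shooting and homotopy

**Corollary 8.** Let $r,q\ge1$. A Lagrange multiplier exists at every local solution satisfying (A1)-(A3), for every problem (P) with $r$ constraints of order at most $q$, iff $r=1$ or $q\le2$.

**Proof.** Sufficiency follows from Lemma 1 and Theorem 2. For necessity use Example 7. If $r>2$, add $r-2$ scalar integrators starting at 0, each with its own control, its energy as cost, and the inactive upper bound 1. □

A homotopy method is affected before it reaches the critical parameter.

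**Corollary 9.** Let $(X_n,W_n)$ converge to a point of $\Sigma_\gamma$. Then the component of the costate associated with $x$, taken at time $0+$ with values in $[-\infty,\infty)$, tends to $-\infty$. The number of passages of the solution from one wall to the other tends to infinity.

**Proof.** The solutions converge in $\mathcal H^2$. By (7)-(8), $\int\psi\,d\mu_n^\pm\to\int\psi\,d\mu^\pm$ for every $\psi\in\mathcal H$. Since $\mu$ is infinite, $\mu_n((0,1])\to\infty$. By (2), the costate component equals $-\theta^2\mu_n((0,1])$ plus a bounded term.

Next choose times $s_1>\dots>s_L>0$ alternately in the supports of $\mu^+$ and $\mu^-$, with $L$ arbitrary. For large $n$, the corresponding measures $\mu_n^\pm$ charge small disjoint neighborhoods of these times, and $x_n>0$ on $[s_L/2,1]$. □

*Remark 10.* With a single constraint of order $q\ge3$ the multiplier is finite, but it need not be locally bounded with respect to the data. Consider the projection $x_\lambda$ of $t^q(t-\lambda)$ on $\{x\in\mathcal H;\ x\ge0\}$. For $\lambda=0$ the only contact is a touch point at time 0, and $\mu_0=0$. The measure $\mu_1$ is nonzero, and it is finite by step a) of Lemma 5.

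The formula $x_1=t^q(t-1)+I^qR\mu_1$ extends $x_1$ as a positive function for $t>1$. So $x_\lambda(t)=\lambda^{q+1}x_1(t/\lambda)$ for $0<\lambda\le1$. The mass of $\mu_\lambda$ is therefore $\lambda^{2-q}$ times that of $\mu_1$.

### 4.2 Relaxation of the constraints

Numerical methods satisfy the constraints up to some tolerance $d$. Let $\Delta(d)\ge0$ be the decrease in the value of (6) when the constraint is replaced by $|w|\le x+d$. A Lagrange multiplier would give $\Delta(d)=O(d)$.

**Theorem 11.** Let $q\ge3$.

(i) If the optimal control of (6) is continuous, then $\Delta(d)=O(d^{3/(q+1)})$.

(ii) Let $\kappa>3/(q+1)$. If $\gamma$ is small enough, then $\limsup_{d\downarrow0}d^{-\kappa}\Delta(d)=\infty$ at every point of $\Sigma_\gamma$.

**Proof.** In this proof the constants may depend on the problem.

(i) Let $(x+\xi,w+\omega)$ be feasible for the relaxed problem. Set $n:=\|\xi\|+\|\omega\|$ and $\sigma:=(2q-4)/(2q-1)$. On the support of $\mu^\pm$ we have
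$$
-(\xi\pm\omega)\le\min(d,\ n\,t^{q-1/2})\le d^{1-\sigma}n^\sigma t^{q-2}.
$$
By (9) and Theorem 2(i), the cost decreases by at most $Cd^{1-\sigma}n^\sigma-cn^2$. The maximum over $n$ is of order $d^{2(1-\sigma)/(2-\sigma)}=d^{3/(q+1)}$.

(ii) We may assume $\kappa<1$. Let $\chi$ be smooth with values in $[0,1]$, zero near 0, and equal to 1 on $[1,\infty)$. For $s\in(0,1)$, the variation $\xi=-d\,\chi(\cdot/s)$, $\omega=0$ is feasible for the relaxed problem. By (9),
$$
\Delta(d)\ \ge\ \theta^2d\;\mu([s,1])-Cd^2s^{1-2q}.
$$
Suppose that $\Delta(d)=O(d^\kappa)$. Choosing $d=s^{(2q-1)/(2-\kappa)}$ gives
$$
\mu([s,1])=O(s^{-\beta}),\qquad \beta:=\frac{(2q-1)(1-\kappa)}{2-\kappa}<q-2 .
$$
This contradicts (18) as soon as $2\gamma<q-2-\beta$. □

### 4.3 Extensions and references

By Lemma 1, no infinite mass can appear at time $T$ when the final state is free. It can when the final state is prescribed. Indeed, a solution associated with $\Sigma_\gamma$ also has least energy among the feasible paths with the same two end states. A Lagrange multiplier for that problem would make $x^{(2q)}$ a finite measure on $(0,1)$, which it is not. Reversing time, we get the problem of coming to rest at the vertex, with the same breakdown at time $T$.

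The alternative optimality system is developed in Maurer [1979] and, for several constraints of arbitrary orders, in Bonnans and Hermant [2009]. The well-posedness of shooting is established there and in Bonnans and Hermant [2007]. Changes of structure along homotopies are studied in Bonnans and Hermant [2008] for a scalar constraint of order one, and in Hermant [2010] for order two. These analyses do not cover contacts at time 0.

The degeneracy of the maximum principle for initial states on the boundary has a large literature. See Ferreira and Vinter [1994], Arutyunov and Aseev [1997], Rampazzo and Vinter [1999], and more recently Fusco and Motta [2021]. The usual remedy is a first order inward pointing condition, which cannot hold at a tangential contact with a constraint of higher order. Examples with only degenerate multipliers are classical, but those known to us do not satisfy (A2).

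The closest work on the positive side is Karamzin and Pereira [2023], who obtain nondegenerate conditions for higher order constraints under higher order controllability assumptions. Lemma 1 is in the same spirit, and we do not claim it as new. Our contribution is the exponent $q-2$, the construction that shows its optimality, and their consequences.

That touch points can accumulate for a third order constraint goes back to Robbins [1980]. In that example the multiplier is finite. Theorem 2(ii) shows that, under (A1)-(A3), an infinite multiplier requires at least two interacting constraints.

We have not determined the largest wedge angle for which the breakdown occurs, nor whether it can occur with exactly two constraints of different orders.
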